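# Random Matrix Contiguity Beyond Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A rank-one spike with a uniformly random direction can be reliably detected in GOE noise when its size exceeds 1, and cannot when its size is below 1 [FP06, MRZ15, Wei16]. Changing the prior on the spike can lower this threshold, and so can changing the noise [PWBM18]. How do the two effects interact? A second moment computation does not settle this, since it can stop short of the true threshold even for Gaussian noise.

We show that for delocalized priors the two effects separate exactly. If the noise has a density $p$ with $\int (p'')^2/p<\infty$, the threshold equals the Gaussian threshold of the same prior divided by $\sqrt F$, where $F$ is the Fisher information of $p$. For every other noise distribution the threshold is zero. The prior needs no independence or symmetry, and its Gaussian threshold need not be known. For bounded, centered i.i.d. priors we also find the success probability of the best test everywhere below the threshold.

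The proof rests on a general inequality (Theorem 4.1) that compares optimal success probabilities under two kinds of noise. When each observation is weak, a slight increase in signal strength pays for the change of noise, however many observations there are. In Section 5 we use it to show that weakly planted subgraphs, and weakly perturbed Poisson counts, have the same detection and exact recovery thresholds as their Gaussian analogues, for every prior. All of our results are statistical rather than computational.

## 2 Spike Model

Let $Y=\lambda xx^\top+\frac{1}{\sqrt n}W$, where $x$ is drawn from a prior $\mathcal D_n$ on $\mathbb R^n$ and the entries $W_{ij}$, $i<j$, are drawn independently from a fixed distribution $\mathcal P$. We observe the entries above the diagonal.

**Definition 2.1.** The prior is *delocalized* if $\|x\|\to1$ and $n^{1/4}\|x\|_\infty\to0$ in probability, and $n\|x\|_4^4$ is bounded in probability.

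Examples are the uniform prior on the sphere, every prior supported on $\{\pm1/\sqrt n\}^n$, and $x=\xi/\sqrt n$ with i.i.d. entries satisfying $\mathbb E\xi_i^2=1$ and $\mathbb E\xi_i^4<\infty$. For such priors, also observing a diagonal with Gaussian noise does not move any threshold (Lemma 4.5). So $\mathcal P=\mathcal N(0,1)$ corresponds to the usual GOE model.

**Definition 2.2.** The noise $\mathcal P$ is *smooth* if its second derivative, in the sense of distributions, equals $h\mathcal P$ for some $h\in L^2(\mathcal P)$.

By Lemma 4.4, smooth noise has a density $p$, and both
$$F=\int_{p>0}\frac{(p')^2}{p}\qquad\text{and}\qquad I=\int_{p>0}\frac{(p'')^2}{p}$$
are finite. We assume no moments, symmetry or full support. Gaussian, logistic and Cauchy noise are smooth. Laplace noise is not, although its Fisher information is finite.

For Gaussian noise and bounded i.i.d. priors, the detection problem is solved. Write $\tau(\gamma)=\frac12\left(-\log(1-\gamma)-\gamma\right)$.

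**Theorem 2.3** ([EKJ20])**.** *Let $\mathcal P=\mathcal N(0,1)$ and $x=\xi/\sqrt n$, where the $\xi_i$ are i.i.d. from a fixed bounded distribution with mean 0 and variance 1. There is $\lambda_*\in(0,1]$, depending on this distribution, such that:*

- *If $\lambda<\lambda_*$, the log-likelihood ratio converges under the unspiked model to $\mathcal N(-\tau(\lambda^2)/2,\tau(\lambda^2))$. Also $\mathbb E\langle x,x'\rangle^2\to0$ under the spiked model, where $x,x'$ are independent samples from the posterior.*
- *If $\lambda>\lambda_*$, the spike can be detected with probability $1-o(1)$.*

Sufficiently sparse priors have $\lambda_*<1$.

Less is known for other noise. Under stronger regularity assumptions, [PWBM18] detect the spike for $\lambda>1/\sqrt F$ and give a second moment lower bound. The two bounds match for some priors, including the uniform and $\pm1$ priors. The limiting likelihood ratio for the $\pm1$ prior is found in [CLL22], and efficient tests are studied in [CL19, Opt26].

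That the noise should act only through $F$ was predicted for estimation in [LKZ15]. It was proved for the mutual information in [KXZ16], and for the block model in [DAM17]. Those comparisons have an additive error that grows with $n$, whereas detection is decided by a bounded amount of information.

## 3 Contiguity

Let $\mathbb P_n$ be the law of the observation, and let $\mathbb Q_n$ be its law when $\lambda=0$.

**Definition 3.1.** Following Le Cam, $\mathbb P_n$ is *contiguous* to $\mathbb Q_n$, written $\mathbb P_n\triangleleft\mathbb Q_n$, if $\mathbb Q_n(A_n)\to0$ implies $\mathbb P_n(A_n)\to0$. The two are *distinguishable* if there are events with $\mathbb Q_n(A_n)\to0$ and $\mathbb P_n(A_n)\to1$.

**Theorem 3.2** (main)**.** *Fix any delocalized prior.*

*(a) Let $\mathcal P,\tilde{\mathcal P}$ be smooth, with Fisher informations $F,\tilde F$, and suppose $\lambda^2F<\tilde\lambda^2\tilde F$. If $\tilde{\mathbb P}_n\triangleleft\tilde{\mathbb Q}_n$, then $\mathbb P_n\triangleleft\mathbb Q_n$. If $\mathbb P_n,\mathbb Q_n$ are distinguishable, then so are $\tilde{\mathbb P}_n,\tilde{\mathbb Q}_n$.*

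*(b) If $\mathcal P$ is not smooth, then $\mathbb P_n,\mathbb Q_n$ are distinguishable for every $\lambda>0$.*

We make no claim when $\lambda^2F=\tilde\lambda^2\tilde F$. Let $\lambda_c(\mathcal P)$ be the supremum of the $\lambda\ge0$ for which $\mathbb P_n\triangleleft\mathbb Q_n$. Taking each of the two noises in turn to be Gaussian gives the following.

**Corollary 3.3.** *For every delocalized prior and every smooth $\mathcal P$,*
$$\lambda_c(\mathcal P)=\lambda_c(\mathcal N(0,1))/\sqrt F .$$
*The same relation holds for the infimum of the $\lambda$ at which the models are distinguishable. Both thresholds equal $1/\sqrt F$ for the uniform prior, and $\lambda_*/\sqrt F$ for the priors of Theorem 2.3.*

Below the threshold a test can still beat a coin flip. The amount depends on $I$ as well as $F$.

**Theorem 3.4.** *Let the prior be as in Theorem 2.3, let $\mathcal P$ be smooth, and let $0<\lambda\sqrt F<\lambda_*$. Under $\mathbb Q_n$, the log-likelihood ratio converges in distribution to $\mathcal N(-\sigma^2/2,\sigma^2)$, where*
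$$\sigma^2=\frac{\lambda^4I}{8}+\sum_{k\ge3}\frac{(\lambda^2F)^k}{2k}.$$
*So if the spike is present with probability $\frac12$, the success probability of the best test tends to $\Pr[\mathcal N(0,1)\le\sigma/2]$.*

## 4 Proof of Main Result

The key step has nothing to do with matrices. An *inference problem* consists of a hidden random variable $X$, inputs $\theta_1(X),\dots,\theta_N(X)$, a countable set of answers $a$, and rewards $u(a,X)\in[0,1]$. We assume that $\sum_a u(a,X)\le B$ for a constant $B\ge1$. Problems with one correct answer, such as detection or exact recovery, have $B=1$.

A *channel* assigns an output distribution to each input. Given $X$, each $\theta_i$ is sent independently through a channel, producing $Y_i$. The best expected reward is
$$\mathrm{Opt}=\mathbb E\,\sup_a\mathbb E[u(a,X)\mid Y_1,\dots,Y_N].$$

In the next theorem, a channel is given by a probability measure $\nu$, output densities $\ell_t$ with respect to $\nu$, and a finite function $\omega$ such that $|\log\ell_t(y)|\le\omega(y)$ for all inputs $t$. For a distribution $\alpha$ on inputs, put $\ell_\alpha=\int\ell_t\,d\alpha(t)$.

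**Theorem 4.1** (comparison)**.** *Let $q\ge2$. Suppose each coordinate $i$ has two channels, $(\nu,\ell,\omega)$ and $(\tilde\nu,\tilde\ell,\tilde\omega)$, which may depend on $i$. Suppose there is a function $r_i\ge0$ such that, for all input distributions $\alpha,\beta$,*
$$\int(\ell_\alpha-\ell_\beta)^2e^{4q\omega}\,d\nu\le\int(\tilde\ell_\alpha-\tilde\ell_\beta)^2e^{-4q\tilde\omega}\,d\tilde\nu+\int r_i\,d(\alpha+\beta).\tag{1}$$
*Then for every inference problem,*
$$\mathrm{Opt}\le\widetilde{\mathrm{Opt}}+\frac{1+\log B}{q}+qB\,\mathbb E\sum_i r_i(\theta_i).$$

When $r_i=0$, the bound does not depend on $N$.

We will replace one channel at a time, as in Lindeberg's method. The same device shows that the "less noisy" order on channels [KM77] tensorizes [PW17], and that order also has a quadratic criterion [MP18]. However, it does not compare success probabilities. To compare them we use the expected $q$-norm of the posterior, a quantity due to Arimoto [Ari77]. Its Taylor expansion has a *relative* error, which (1) absorbs at each step.

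*Proof.* We first show that a random variable $L\in[e^{-\omega},e^\omega]$ satisfies
$$e^{-4q\omega}\,\frac{q-1}{2}\operatorname{Var}L\ \le\ (\mathbb EL^q)^{1/q}-\mathbb EL\ \le\ e^{4q\omega}\,\frac{q-1}{2}\operatorname{Var}L.\tag{2}$$
Put $U=L/\mathbb EL$ and $m=(\mathbb EU^q)^{1/q}$. Both lie in $[e^{-2\omega},e^{2\omega}]$. By the mean value theorem and Taylor's theorem, there are a number $m_1$ and a random variable $U_1$ in this interval with
$$q\,m_1^{q-1}(m-1)=\mathbb EU^q-1=\frac{q(q-1)}2\,\mathbb E\left[U_1^{q-2}(U-1)^2\right].$$
The middle term of (2) is $(m-1)\mathbb EL$, and $\mathbb E(U-1)^2=\operatorname{Var}L/(\mathbb EL)^2$. The factors $U_1^{q-2}$, $m_1^{1-q}$ and $1/\mathbb EL$ have product between $e^{-(4q-5)\omega}$ and $e^{(4q-5)\omega}$. This proves (2).

For any choice of channels, define
$$\Phi=\mathbb E\,\Big\|\big(\mathbb E[u(a,X)\mid Y_1,\dots,Y_N]\big)_a\Big\|_q .$$
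Fix $i$ and any choice of channels at the other coordinates. Condition on the other observations, and let $\pi$ be the resulting law of $X$. Put $v_a=\mathbb E_\pi u(a,X)$ and discard the answers with $v_a=0$. If none remain, the contribution to $\Phi$ is zero for both channels. Otherwise let $w_a=v_a^q/\|v\|_q^q$, and let $\alpha_a$ be the law of $\theta_i$ under the probability measure $u(a,\cdot)\pi/v_a$.

By Bayes' rule and the homogeneity of the norm, the conditional contribution to $\Phi$ is
$$\int\big\|(v_a\ell_{\alpha_a})_a\big\|_q\,d\nu=\|v\|_q\int\Big(\sum_aw_a\ell_{\alpha_a}^q\Big)^{1/q}d\nu .$$
Apply (2) at each $y$, with $L=\ell_{\alpha_a}(y)$ and $a$ drawn from $w$. Since $\int\ell_{\alpha_a}d\nu=1$, the contribution is at most
$$\|v\|_q\Big(1+\frac{q-1}4\sum_{a,b}w_aw_b\int(\ell_{\alpha_a}-\ell_{\alpha_b})^2e^{4q\omega}\,d\nu\Big).$$
If coordinate $i$ uses the second channel instead, then $v$, $w$ and $\alpha_a$ are unchanged, and the contribution is at least
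$$\|v\|_q\Big(1+\frac{q-1}4\sum_{a,b}w_aw_b\int(\tilde\ell_{\alpha_a}-\tilde\ell_{\alpha_b})^2e^{-4q\tilde\omega}\,d\tilde\nu\Big).$$
By (1) and the inequality $\|v\|_qw_a\le v_a$, the first contribution exceeds the second by at most
$$\frac{q-1}2\sum_av_a\int r_i\,d\alpha_a\le qB\,\mathbb E_\pi r_i(\theta_i).$$
Averaging, and replacing the channels in turn, gives $\Phi\le\tilde\Phi+qB\,\mathbb E\sum_ir_i(\theta_i)$.

Finally, every $v$ with $\|v\|_1\le B$ satisfies
$$\|v\|_\infty\le\|v\|_q\le B^{1/q}\|v\|_\infty^{1-1/q}\le B^{1/q}\left(\|v\|_\infty+1/q\right).$$
Hence $\mathrm{Opt}\le\Phi$ and $\tilde\Phi\le B^{1/q}(\widetilde{\mathrm{Opt}}+1/q)$. Divide by $B^{1/q}$ and use $B^{-1/q}\,\mathrm{Opt}\ge\mathrm{Opt}-(\log B)/q$. ∎

### 4.1 Regular Channels

**Definition 4.2.** A channel with real inputs, output laws $P_t$ and densities $p_t$ is *regular* if there are $s\in L^4(P_0)$ and $h\in L^2(P_0)$ such that, as $t\to0$,
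$$\sqrt{p_t}=\sqrt{p_0}\,\Big(1+\frac{ts}2+t^2\Big(\frac h4-\frac{s^2}8\Big)\Big)+o(t^2)\quad\text{in }L^2.\tag{3}$$
Its *information matrix* $G$ is the $2\times2$ Gram matrix of $s$ and $h/2$ in $L^2(P_0)$.

Squaring and integrating (3) shows that $s$ and $h$ have mean zero.

**Proposition 4.3.** *Fix two regular channels such that $\tilde G-G$ is positive definite. Consider a sequence of inference problems in which $B$ is bounded, $\max_i|\theta_i|\to0$ in probability, and $\sum_i\theta_i^4$ is bounded in probability. Then $\mathrm{Opt}\le\widetilde{\mathrm{Opt}}+o(1)$.*

*Proof.* Setting $\theta=0$ on an event of probability $\varepsilon$ changes each optimum by at most $\varepsilon$. So we may assume deterministic bounds $\sum_i\theta_i^4\le C$ and $\max_i|\theta_i|=o(1)$. Choose $\kappa>0$ with $(1+\kappa)^2G\preceq\tilde G$. Fix $q\ge2$, and then $\eta\in(0,\frac14]$ with $e^{32q\eta}\le1+\kappa$.

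We first truncate the channel. Take $\nu=P_0$ and
$$g_t=ts+\tfrac12t^2h,\qquad E_t=\{|ts|>\eta/2\}\cup\{t^2|h|>\eta\},\qquad \ell_t=1+g_t\mathbf 1_{E_t^c}+\int_{E_t}g_t\,d\nu .$$
Since $g_t$ has mean zero and $|g_t|\le\eta$ off $E_t$, the function $\ell_t$ is a density with $|\ell_t-1|\le2\eta$. So we can take $\omega=4\eta$.

As $s^4$ and $h^2$ are integrable, $\nu(E_t)=o(t^4)$. The restrictions to $E_t$ of $1$, $ts$, $t^2s^2$ and $t^2h$ therefore have $L^2(\nu)$ norm $o(t^2)$; for $ts$ use Hölder's inequality. It follows that
$$\|\ell_t-1-g_t\|_{L^2(\nu)}=o(t^2).\tag{4}$$
Off $E_t$ we have $g_t^2\le t^2(2s^2+|h|)$ and, uniformly,
$$\sqrt{\ell_t}=1+\tfrac12g_t-\tfrac18g_t^2+O(|g_t|^3)+o(t^2).$$
On this set, the difference between $\sqrt{\ell_t}$ and the bracket in (3), divided by $t^2$, tends to zero pointwise and is $O(1+s^2+|h|)$. On $E_t$, both functions have norm $o(t^2)$. Dominated convergence gives $\|\sqrt{\ell_tp_0}-\sqrt{p_t}\|_2^2=o(t^4)$.

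Squared Hellinger distance is subadditive over independent coordinates, and $\sum_i\theta_i^4\le C$. So truncation changes the law of the data by $o(1)$ in total variation, uniformly in $X$, and changes $\mathrm{Opt}$ by $o(1)$. Truncate the second channel in the same way.

We now check (1). Let $\rho(t)=o(t^2)$ bound the left side of (4) for both channels. Given $\alpha,\beta$, put
$$m=\int(t,t^2)^\top d(\alpha-\beta),\qquad R=\int\rho\,d(\alpha+\beta),\qquad d=\|\ell_\alpha-\ell_\beta\|_2,\qquad\tilde d=\|\tilde\ell_\alpha-\tilde\ell_\beta\|_2 .$$
By (4), $|d-\sqrt{m^\top Gm}|\le R$, and likewise for $\tilde d$ and $\tilde G$. Hence $d\le\tilde d/(1+\kappa)+2R$. Squaring and using Cauchy–Schwarz,
$$(1+\kappa)d^2\le\tilde d^2+C_\kappa\int\rho^2\,d(\alpha+\beta).$$
Since $e^{8q\omega}\le1+\kappa$, this gives (1) with $r_i=C_\kappa\rho^2$. Also $\sum_i\rho(\theta_i)^2=o(1)$. Theorem 4.1 yields $\limsup(\mathrm{Opt}-\widetilde{\mathrm{Opt}})\le(1+\log B)/q$, and $q$ was arbitrary. ∎

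### 4.2 Two Lemmas

The extra constant $c$ in the first lemma is needed for Theorem 3.2(b).

**Lemma 4.4.** *Suppose $\mathcal P''=c\,\mathcal P'+h_0\mathcal P$ in the sense of distributions, with $c\in\mathbb R$ and $h_0\in L^2(\mathcal P)$. Then $\mathcal P$ is smooth and has a density, and $F,I<\infty$. The channel $t\mapsto\lambda t+W$, $W\sim\mathcal P$, is regular with $G_{11}=\lambda^2F$ and $G_{22}=\lambda^4I/4$.*

*Proof.* Let $p_\varepsilon$ be the density of $W+\varepsilon Z$, with $Z$ an independent standard Gaussian. Put $s_\varepsilon=p_\varepsilon'/p_\varepsilon$ and $h_\varepsilon=p_\varepsilon''/p_\varepsilon$, and take their norms with respect to $p_\varepsilon$. Both are conditional expectations of polynomials in $Z$, so they have all moments. Also $h_\varepsilon-cs_\varepsilon$ is a conditional expectation of $h_0(W)$, so
$$\|h_\varepsilon\|_2\le\|h_0\|_2+|c|\,\|s_\varepsilon\|_4 .$$
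Integrating the derivative of $(p_\varepsilon')^3/p_\varepsilon^2$ (compare [LV95]) gives $2\int s_\varepsilon^4p_\varepsilon=3\int s_\varepsilon^2h_\varepsilon p_\varepsilon$. Hence $2\|s_\varepsilon\|_4^2\le3\|h_\varepsilon\|_2$. Together, these inequalities bound $\|s_\varepsilon\|_4$ and $\|h_\varepsilon\|_2$ uniformly in $\varepsilon$.

Since $(\sqrt{p_\varepsilon})''=\sqrt{p_\varepsilon}\,(h_\varepsilon/2-s_\varepsilon^2/4)$, the functions $\sqrt{p_\varepsilon}$ are bounded in the Sobolev space $H^2(\mathbb R)$. Along a subsequence $\varepsilon\to0$ they converge, weakly in $H^2$ and locally in $C^1$, to some $f\in H^2$. Then $p=f^2$ is the density of $\mathcal P$.

On $\{f>0\}$, put $s=-2f'/f$ and $h=2f''/f+s^2/2$. Fatou's lemma gives $s\in L^4(\mathcal P)$, and so $h\in L^2(\mathcal P)$. On $\{f=0\}$ we have $f'=0$ because $f\ge0$, and therefore $f''=0$ almost everywhere there. Thus $p'=-sp$ and $p''=hp$. By Plancherel's theorem, $f(\cdot-t)=f-tf'+\frac12t^2f''+o(t^2)$ in $L^2$. This is (3) for $\lambda=1$, and the general case follows by scaling. ∎

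**Lemma 4.5.** *Let $D_n$ be any data, and let $\psi_n$ be a random vector, possibly dependent on $D_n$, whose norm is bounded in probability. Let $Z_n$ be an independent standard Gaussian vector. Then the laws of $(D_n,\psi_n+Z_n)$ and $(D_n,Z_n)$ are mutually contiguous.*

*Proof.* The likelihood ratio between $\mathcal N(\psi,\mathrm{Id})$ and $\mathcal N(0,\mathrm{Id})$ has second moment $e^{\|\psi\|^2}$ in either direction. By Cauchy–Schwarz, an event of probability $\varepsilon$ under one of the two laws has probability at most $\Pr[\|\psi_n\|>K]+e^{K^2/2}\sqrt\varepsilon$ under the other. ∎

### 4.3 Proof of Theorem 3.2

(a) For $K>0$, let $\Delta_K(\mathbb P,\mathbb Q)=\sup_A\,(\mathbb P(A)-K\mathbb Q(A))$. Distinguishability means $\Delta_1\to1$. Contiguity is equivalent to
$$\lim_{K\to\infty}\limsup_{n\to\infty}\Delta_K(\mathbb P_n,\mathbb Q_n)=0.$$
Indeed, this condition clearly implies contiguity. If it fails, then along a subsequence there are $K_n\to\infty$ and events with $\mathbb P_n(A_n)-K_n\mathbb Q_n(A_n)\ge c>0$. These events violate contiguity.

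Let $H\in\{0,1\}$ equal 1 with probability $1/(1+K)$, and take the inputs $\theta_{ij}=H\sqrt n\,x_ix_j$ for $i<j$. The task is to guess $H$. For the channel $t\mapsto\lambda t+W$,
$$\mathrm{Opt}=\frac{K+\Delta_K(\mathbb P_n,\mathbb Q_n)}{1+K}.\tag{5}$$
We have $\max|\theta_{ij}|\le\sqrt n\|x\|_\infty^2$ and $\sum\theta_{ij}^4\le(n\|x\|_4^4)^2$. So the inputs satisfy the assumptions of Proposition 4.3.

By Lemma 4.4, both channels are regular and $\tilde G_{11}>G_{11}$. To obtain an inequality between the full matrices, give the second channel a *side observation of strength $b$*: an additional output $\sqrt b\,t^2+Z$, with $Z$ an independent standard Gaussian. The channel remains regular, with $\sqrt b\,Z$ added to $h/2$. Its information matrix becomes $\tilde G+\operatorname{diag}(0,b)$, which exceeds $G$ by a positive definite matrix when $b$ is large.

Let $\hat{\mathbb P}_n,\hat{\mathbb Q}_n$ be the spiked and unspiked laws for this enlarged channel. By Proposition 4.3 and (5), for every $K$,
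$$\Delta_K(\mathbb P_n,\mathbb Q_n)\le\Delta_K(\hat{\mathbb P}_n,\hat{\mathbb Q}_n)+o(1).$$
The signal in the side observations has squared norm $b\sum\theta_{ij}^4$, which is bounded in probability. By Lemma 4.5, the pair $\hat{\mathbb P}_n,\hat{\mathbb Q}_n$ is contiguous, or distinguishable, exactly when $\tilde{\mathbb P}_n,\tilde{\mathbb Q}_n$ is. This proves (a).

(b) We claim that for every $K>0$ there is $\varphi\in C_c^\infty(\mathbb R)$ with
$$\mathbb E\varphi'(W)=0,\qquad\mathbb E\varphi(W)^2\le1,\qquad\mathbb E\varphi''(W)\ge K .$$
Otherwise $\varphi\mapsto\mathbb E\varphi''$ is bounded in $L^2(\mathcal P)$ on the subspace $\{\mathbb E\varphi'=0\}$. On that subspace it then equals $\mathbb E[h_0\varphi]$ for some $h_0\in L^2(\mathcal P)$. So the functional $\mathbb E\varphi''-\mathbb E[h_0\varphi]$ is a multiple of $\mathbb E\varphi'$. Lemma 4.4 now says that $\mathcal P$ is smooth, a contradiction.

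Consider the statistic
$$T=\sum_{i<j}\left(\varphi(\sqrt n\,Y_{ij})-\mathbb E\varphi(W)\right).$$
Under $\mathbb Q_n$ it has mean zero and variance at most $n^2/2$. Under $\mathbb P_n$, with probability $1-o(1)$, we have $\sum\theta_{ij}^2=(1+o(1))n/2$ and $\max|\theta_{ij}|=o(1)$. Given such an $x$, Taylor's theorem shows that $T$ has mean at least $(\lambda^2K/4-o(1))n$ and variance at most $(1+o(1))n^2/2$.

By Chebyshev's inequality, the test $T>\lambda^2Kn/8$ has both error probabilities at most $32/(\lambda^4K^2)+o(1)$. Since $K$ is arbitrary, $\Delta_1\to1$. ∎

### 4.4 Proof of Theorem 3.4

For a pair $e=\{i,j\}$, the input is $\theta_e=\xi_i\xi_j/\sqrt n$ when the spike is present. Put $\zeta_e=\xi_i^2\xi_j^2-1$, so that $\theta_e^2=1/n+\zeta_e/n$.

We call two laws *close* if their total variation distance is $o(1)$. Recall the second moment formula used in [Wei16]: the likelihood ratio of $\psi+Z$ against a standard Gaussian $Z$ has second moment $\mathbb E\exp\langle\psi,\psi'\rangle$, where $\psi'$ is an independent copy of $\psi$. If this tends to 1, the laws are close.

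For a positive definite $2\times2$ matrix $\Gamma$, let $\mathcal G(\Gamma)$ be the channel $t\mapsto\mathcal N(\Gamma^{1/2}(t,t^2)^\top,\mathrm{Id})$. Let $g_1,g_2$ be the columns of $\Gamma^{1/2}$. This channel is regular with
$$s=\langle g_1,y\rangle,\qquad h/2=\langle g_2,y\rangle+\tfrac12\left(s^2-\Gamma_{11}\right).$$
So its information matrix is $\Gamma+\operatorname{diag}(0,\Gamma_{11}^2/2)$.

*Step 1: Gaussian data reveal nothing about a fixed set of coordinates.* Fix $\gamma<\lambda_*^2$ and $k$, and let $D_\gamma=(\sqrt\gamma\,\theta_e+Z_e)_e$ with the spike present. We show that the joint law of $(\xi_1,\dots,\xi_k)$ and $D_\gamma$ is close to a product law.

Let $\xi',\xi''$ be two posterior samples of $(\xi_j)_{j>k}$ given the submatrix on indices greater than $k$, and let $R=\langle\xi',\xi''\rangle/n$. This submatrix is a noisier version of the Gaussian model of dimension $n-k$ and spike size $\sqrt\gamma$. The quantity $n^2\mathbb ER^2$ is the mean squared norm of the posterior mean of $(\xi_i\xi_j)_{i,j>k}$, so it decreases when noise is added. Theorem 2.3 therefore gives $\mathbb ER^2\to0$.

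Condition on the submatrix and on $\xi_1,\dots,\xi_k$. The entries with $i\le k<j$ have second moment, against pure noise, equal to the posterior average of $\exp(\gamma R\sum_{i\le k}\xi_i^2)$. The exponent is bounded, so this tends to 1 in mean. The remaining $\binom k2$ entries carry signal $o(1)$. This proves the claim.

*Step 2: side observations decouple.* With the spike present, call data $D$ *blind* if
$$n^{-4}\sum_{e,f}\mathbb E\big(\mathbb E[\zeta_e\zeta_f\mid D]\big)^2\to0 .$$
The left side equals $\mathbb ES^2$, where $S=n^{-2}\sum_e\zeta_e'\zeta_e''$ is computed from two posterior samples. Given $D$, the second moment of $(\sqrt b\,\theta_e^2+Z_e)_e$ against $(\sqrt b/n+Z_e)_e$ is the posterior average of $e^{bS}$, and $S$ is bounded. So for blind $D$, with fresh noise $Z$,
$$\big(D,(\sqrt b\,\theta_e^2+Z_e)_e\big)\quad\text{is close to}\quad\big(D,(\sqrt b/n+Z_e)_e\big).\tag{6}$$

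Disjoint pairs satisfy $\mathbb E\zeta_e\zeta_f=0$. By Step 1 with $k=8$ and exchangeability, both $D_\gamma$ and $(D_\gamma,\xi_1,\dots,\xi_4)$ are blind. By (6) and Step 1, the joint law of $(\xi_1,\dots,\xi_4)$ and the output of $\mathcal G(\operatorname{diag}(\gamma,b))$ is then close to a product law.

It follows that our non-Gaussian observation $Y$ is blind too. To see this, consider guessing a bit that equals 1 with probability $\frac12+c\,\zeta_{12}\zeta_{34}$ given $\xi$, where $c>0$ is small. For data $D$,
$$\mathrm{Opt}=\tfrac12+c\,\mathbb E\big|\mathbb E[\zeta_{12}\zeta_{34}\mid D]\big| .$$
This tends to $\frac12$ for $\mathcal G(\operatorname{diag}(\gamma,b))$. Take $\gamma\in(\lambda^2F,\lambda_*^2)$ and $b$ large. By Proposition 4.3, it also tends to $\frac12$ for $Y$. Exchangeability and boundedness give blindness.

*Step 3: the likelihood ratio for $\mathcal G(\Gamma)$.* Suppose $\Gamma_{11}<\lambda_*^2$. Choose $\gamma<\lambda_*^2$ and $b$ with $\Gamma\preceq\operatorname{diag}(\gamma,b)$. Then $\mathcal G(\Gamma)$ is obtained from $\mathcal G(\operatorname{diag}(\gamma,b))$ by applying a linear contraction and adding independent Gaussian noise. By (6), we may replace each $\theta_e^2$ by $1/n$ and obtain a close law.

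The component of $\theta$ along the all-ones vector $\mathbf 1$ has mean squared norm $1/n$. So we may also replace $\theta$ by its projection $\theta^\perp$ orthogonal to $\mathbf 1$, both here and in Theorem 2.3. The signal is now
$$g_1\otimes\theta^\perp+g_2\otimes\mathbf 1/n .$$
The two terms lie in fixed orthogonal subspaces, and the second is deterministic with squared norm tending to $\Gamma_{22}/2$. The likelihood ratio is therefore a product of two factors that are independent under the unspiked model.

Passing to a close spiked law changes a likelihood ratio by $o(1)$ in $L^1$. By Theorem 2.3, the log-likelihood ratio of $\mathcal G(\Gamma)$ converges under the unspiked model to $\mathcal N(-V/2,V)$, where
$$V=V(\Gamma)=\tau(\Gamma_{11})+\Gamma_{22}/2 .$$

*Step 4: comparison.* Let $G$ be the information matrix of $t\mapsto\lambda t+W$, and add a side observation of strength $b$. For $b$ large, the matrix
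$$\Gamma=G+\operatorname{diag}(0,\,b-G_{11}^2/2)$$
is positive definite, and $\mathcal G(\Gamma)$ has the same information matrix as the enlarged channel. By Proposition 4.3 and (5), each $\Delta_K$ for the enlarged channel lies, up to $o(1)$, between its values for $\mathcal G((1-\varepsilon)\Gamma)$ and $\mathcal G((1+\varepsilon)\Gamma)$.

For a likelihood ratio $L$ we have $1-\Delta_K=\mathbb E_{\mathbb Q}\min(L,K)$. This is a concave function of $K$ with right derivative $\mathbb Q(L>K)$. So convergence of $\Delta_K$ for all $K$ identifies the limiting law of $L$. Using Step 3 and letting $\varepsilon\to0$, we find that the log-likelihood ratio of the enlarged channel converges to $\mathcal N(-V/2,V)$ with $V=V(\Gamma)$.

Since $Y$ is blind, (6) lets us replace the side signal by the constant $\sqrt b/n$. The log-likelihood ratio then becomes that of $Y$ plus an independent Gaussian, whose law tends to $\mathcal N(-b/4,b/2)$. Dividing characteristic functions gives the stated limit, with
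$$\sigma^2=V(\Gamma)-\frac b2=\tau(\lambda^2F)+\frac{\lambda^4I}{8}-\frac{\lambda^4F^2}{4}.$$
Expanding $\tau$ gives the formula in the theorem. The success probability follows from (5) with $K=1$. ∎

## 5 Other Models

In the two settings below, (1) holds with $r_i=0$. No bound on $\sum_i\theta_i^4$ is needed, so the prior may be arbitrarily sparse.

### 5.1 Planted Subgraphs

Consider a channel with inputs $\{0,1\}$ and mutually absolutely continuous output laws $P_0\ne P_1$. Let $z=\log(dP_1/dP_0)$. Call $\kappa=\mathbb E_0z^2$ its *strength*, and call the channel *$\delta$-weak* if $\mathbb E_0[z^2e^{|z|/\delta}]\le3\kappa<\infty$. This holds whenever $|z|\le\delta$.

**Theorem 5.1.** *Let $0<\varepsilon\le1$. Suppose two $\delta$-weak channels have strengths $\tilde\kappa\ge(1+\varepsilon)\kappa$. Then every inference problem with inputs in $\{0,1\}$ satisfies*
$$\mathrm{Opt}\le\widetilde{\mathrm{Opt}}+\frac{32\,\delta\,(1+\log B)}{\varepsilon}.$$

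*Proof.* Let $q=\varepsilon/(16\delta)$. If $q<2$, the claim is trivial. Otherwise take $\nu=P_0$ and $\omega=|z|$, so that $\ell_\alpha-\ell_\beta=(\alpha(1)-\beta(1))(e^z-1)$. We have $z^2e^{-2|z|}\le(e^z-1)^2\le z^2e^{2|z|}$. Jensen's inequality for the probability measure $z^2P_0/\kappa$ gives
$$\mathbb E_0[z^2e^{5q|z|}]\le3^{5q\delta}\kappa,\qquad\mathbb E_0[z^2e^{-5q|z|}]\ge3^{-5q\delta}\kappa,$$
and likewise for the second channel. Since $3^{10q\delta}\le2^\varepsilon\le1+\varepsilon$, condition (1) holds with $r_i=0$. ∎

For example, let $S$ be a random set of edges with any distribution. Include each edge independently, with probability $p_1$ inside $S$ and $p_0$ outside. Suppose $p_1/p_0\to1$ and $(1-p_1)/(1-p_0)\to1$. This channel is $o(1)$-weak, with strength asymptotic to
$$\mu^2=\frac{(p_1-p_0)^2}{p_0(1-p_0)} .$$
The same is true of the Gaussian observation $\mu\mathbf 1_S+Z$.

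So the optimal success probability for detecting $S$, recovering it exactly, or testing between two priors on it lies, up to $o(1)$, between the Gaussian values at $(1-\varepsilon)\mu$ and $(1+\varepsilon)\mu$, for each fixed $\varepsilon\in(0,1)$. In this regime, any sharp threshold for one model transfers to the other with its constant. Detection of general planted subgraphs is studied in [EH25]. Reductions between such models, as in [BBH19], run in polynomial time but lose more in signal strength.

### 5.2 Poisson Counts

**Theorem 5.2.** *Let $m_1,\dots,m_N>0$, $0<\delta\le\frac12$ and $0<\varepsilon\le1$. Consider any inference problem with $|\theta_i|\le\delta$. Let $\mathrm{Opt}$ refer to the observations $\mathrm{Poisson}(m_i(1+\theta_i))$, and let $\mathrm{Opt}_c$ refer to the observations $\mathcal N(\sqrt{cm_i}\,\theta_i,1)$. Then*
$$\mathrm{Opt}_{1/(1+\varepsilon)}-\frac{48\,\delta\,(1+\log B)}\varepsilon\le\mathrm{Opt}\le\mathrm{Opt}_{1+\varepsilon}+\frac{48\,\delta\,(1+\log B)}\varepsilon .$$

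*Proof.* Repeat each input $T$ times, and put $\eta_i=m_i/T$. Compare a Bernoulli variable of mean $\eta_i(1+t)$ with a $\pm1$ variable of mean $t\sqrt{c\eta_i/(1-\eta_i)}$. For large $T$, both channels allow $\omega=2\delta$ relative to input 0. Both are affine in $t$, and $\|\ell_\alpha-\ell_\beta\|_2^2$ for the second is exactly $c$ times its value for the first.

Take $q=\varepsilon/(24\delta)$; again the claim is trivial if $q<2$. Since $e^{16q\delta}\le1+\varepsilon$, Theorem 4.1 gives both inequalities for these channels.

The sums over the $T$ repetitions are sufficient statistics. Fix $X$ and let $T\to\infty$. The Bernoulli sums converge in total variation to the Poisson observations. To each $\pm1$ sum add an independent uniform variable on $(-1,1)$, which can be removed by rounding, and divide by $\sqrt T$. By the local central limit theorem, the results converge in total variation to the Gaussian observations. By dominated convergence over $X$, the optima converge as well. ∎

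The classical equivalence between sampling and Gaussian white noise [Nus96] covers all bounded losses, but needs Hölder smoothness above $\frac12$ and fails at $\frac12$ [BZ98]. Theorem 5.2 needs no smoothness. In exchange it requires a uniformly small perturbation, a slight change in sample size, and a bound on $B$.

### 5.3 The Dependence on $B$

For fixed $\varepsilon$, the error in Theorem 5.1 vanishes when $\log B=o(1/\delta)$. This range cannot be enlarged to allow $\delta\log B\to\infty$.

Take $B$ blocks of $k=\lfloor1/\delta\rfloor$ coordinates, with $\delta\to0$. Independently, each block has all inputs 0 or all inputs 1, with equal probability. The task is to name a block of ones.

A coin with heads probability $\frac12$ or $\frac12+\frac\delta4$ is a $\delta$-weak channel. Each block has likelihood ratio at most $e$, so $\mathrm{Opt}\le e/(1+e)$.

A Gaussian shift by $c\delta$, for a small constant $c>0$, is also $\delta$-weak and has less than half the strength. But the largest block log-likelihood ratio is, with high probability, at least $c\delta\sqrt{k\log B}-c^2\delta^2k/2$. This diverges when $\delta\log B\to\infty$, so the weaker channel has $\mathrm{Opt}\to1$.

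In particular, the Gaussian data cannot be simulated from the coins, so Theorem 5.1 cannot be obtained by converting one data set into the other.

## References

[Ari77] S. Arimoto. Information measures and capacity of order α for discrete memoryless channels. In *Topics in Information Theory*, North-Holland, 1977.

[BBH19] M. Brennan, G. Bresler, and W. Huleihel. Universality of computational lower bounds for submatrix detection. *COLT*, 2019.

[BZ98] L. D. Brown and C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Annals of Statistics*, 26, 1998.

[CL19] H. W. Chung and J. O. Lee. Weak detection in the spiked Wigner model. *arXiv:1809.10827*, 2019.

[CLL22] H. W. Chung, J. Lee, and J. O. Lee. Asymptotic normality of log likelihood ratio and fundamental limit of the weak detection for spiked Wigner matrices. *arXiv:2203.00821*, 2022.

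[DAM17] Y. Deshpande, E. Abbe, and A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Information and Inference*, 6, 2017.

[EH25] D. Elimelech and W. Huleihel. Detecting arbitrary planted subgraphs in random graphs. *arXiv:2503.19069*, 2025.

[EKJ20] A. El Alaoui, F. Krzakala, and M. I. Jordan. Fundamental limits of detection in the spiked Wigner model. *Annals of Statistics*, 48, 2020.

[FP06] D. Féral and S. Péché. The largest eigenvalue of rank one deformation of large Wigner matrices. *Communications in Mathematical Physics*, 272(1):185–228.

[KM77] J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*, North-Holland, 1977.

[KXZ16] F. Krzakala, J. Xu, and L. Zdeborová. Mutual information in rank-one matrix estimation. *arXiv:1603.08447*, 2016.

[LKZ15] T. Lesieur, F. Krzakala, and L. Zdeborová. MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. *Allerton*, 2015.

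[LV95] P.-L. Lions and C. Villani. Régularité optimale de racines carrées. *C. R. Acad. Sci. Paris*, 321, 1995.

[MP18] A. Makur and Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 64, 2018.

[MRZ15] A. Montanari, D. Reichman, and O. Zeitouni. On the limitation of spectral methods: from the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors. *NIPS*, 2015.

[Nus96] M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. *Annals of Statistics*, 24, 1996.

[Opt26] Optimal weak detection in non-Gaussian spiked random matrix models via joint linear spectral and entrywise statistics. *arXiv:2612.27413*, 2026.

[PW17] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer, 2017.

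[PWBM18] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Annals of Statistics*, 46, 2018.

[Wei16] A. Wein. Random matrix contiguity. Report, May 2016.
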